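# Repairing an $\mathcal{ALC}$ definition that the knowledge base already uses: NExpTime-completeness for one polarity and forest A-boxes

Claude

*Autonomous unpublished manuscript*

**Abstract** Iannone, Palmisano and Fanizzi posed the problem of replacing the definition of a concept so that a knowledge base entails given examples and counterexamples. If the concept is already used in the knowledge base, each candidate definition changes the meaning of the data on which it is tested. The general problem is undecidable, as we derive from Pawlowski's recent theorem on unification in the modal logic K. Our main result is that it is decidable, and NExpTime-complete, when the T-box is acyclic, the role assertions form a forest, and the concept is used with only one polarity. In this case exponential role depth is sufficient and sometimes necessary. The proof decides a Horn fragment of $\mathcal{ALC}$ unification with satisfiability side conditions. It follows that admissibility in K is decidable for rules with Horn premises. For general T-boxes and arbitrary A-boxes that use the concept positively, and given a finite reference model, we also decide whether approximating the examples to some finite depth leads to a solution.

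**Keywords** Ontology evolution · Concept learning · Theory refinement · Description logics · Unification

## 1 Introduction

### 1.1 The scenario

Definitions in an ontology often turn out to be too narrow or too wide, and one would like to correct them from instances classified by domain experts. Iannone, Palmisano and Fanizzi [8, Def. 4.1] formalize this task for $\mathcal{ALC}$: replace the definition of a target concept so that the knowledge base entails a set of positive and negative assertions. They distinguish *induction*, where the target is new, from *refinement*, where it already has an incorrect definition.

A concept in need of refinement is usually in use. Other definitions mention it, and the A-box contains assertions about those concepts. A new definition therefore changes what is known about the examples, and it may make the knowledge base inconsistent.

### 1.2 Motivations

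The method of [8] first *lifts* the examples to concept descriptions and then generalizes these descriptions. It can test solvability through their least common subsumer. This test breaks down when the descriptions depend on the definition being learnt (Example 4.1). We therefore ask whether solvability can be decided at all, and how deep a definition may have to be. We obtain the following answers.

- For acyclic T-boxes, forest A-boxes and a target used with one polarity, solvability is NExpTime-complete. The role depth required is exponential in the worst case (Theorem 4.1).
- With both polarities the problem is undecidable, even without role assertions. This is a short consequence of [15] (Proposition 6.3).
- Systems of Horn constraints over $\mathcal{ALC}$ concepts are decidable, even together with satisfiability conditions in which the unknowns occur with any polarity (Theorem 5.1).
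- For general T-boxes and arbitrary A-boxes with a positive target and a given finite reference model, one can decide whether lifts of some depth admit a solution (Theorem 5.2). This addresses, in that setting, the question of how to choose the lift raised in [8, Sect. 5.1].

The difficulty is that a concept sees only a bounded part of an interpretation, while the constraints on it propagate without bound. We first construct a finite *cycle* of concepts, each correct relative to its predecessor. The Horn form of the constraints then lets us intersect the cycle into a single solution.

Section 2 reviews related work and Section 3 describes the search space. Section 4 states the problem and the main theorem. Section 5 gives the decision procedures and Section 6 the lower bounds. The longer proofs are in the Appendix.

## 2 Related work

One line of research searches for definitions with refinement operators [8, 13]. Another asks when a concept separating the examples exists [5, 11]. In the separability problems of [5, 11] the knowledge base does not depend on the concept sought. For $\mathcal{ALCI}$, the version in which negative examples must be refuted reduces to unsatisfiability and is ExpTime-complete. Jung and Kołodziejski [10] separate two fixed fixpoint formulas by a modal formula. In our problem the two sides themselves contain the unknown separator.

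This dependence leads to unification. Baader and Narendran [1] decided unification in $\mathcal{FL}_0$. Wolter and Zakharyaschev [17] proved undecidability for K with the universal modality, and Pawlowski [15] has now proved it for K itself, with one variable. Lukashov [14] determines the complexity of unification and admissibility in the logics $\mathrm K+\Box^n\bot$, where modal depth is bounded in advance. Our Horn fragment has no such bound. It contains the constraint $p\to\Box p$, which Jeřábek [9] used to show that K has nullary unification type. We know of no earlier decision procedure for this fragment.

Several ingredients have precedents. Viewing a unifier as a labelling of finite trees that depends on boundedly many levels is close to the approach of van Gool and Marti [6]. Cutting the input into blocks and bounding the necessary lookahead is the method of delay games on words [7, 12]. Intersecting a cycle resembles the passage from $k$-induction [16] to an ordinary invariant. Keeping several representatives of each type is familiar from tree automata with disequality tests [3].

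## 3 The search space

Finite sets $N_C$ of primitive concept names and $N_R$ of role names are part of the input. Concepts are built with $\top,\bot,\neg,\sqcap,\sqcup,\exists r$ and $\forall r$. We write $C\sqsubseteq D$ for subsumption in all interpretations. Repeated subconcepts are stored once, so unfolding an acyclic T-box and passing to negation normal form take polynomial time. We do not assume unique names. "Exponential" means bounded by $2^{p(x)}$ for a polynomial $p$ and input size $x$.

**Definition 3.1 (trees).** $\mathbb T$ is the least set containing every pair $t=(\sigma,c)$ with $\sigma\subseteq N_C$ and $c$ a finite subset of $N_R\times\mathbb T$. If $(r,u)\in c$, then $u$ is an *$r$-child* of $t$. We regard $\mathbb T$ as an interpretation in which $t$ satisfies the names in $\sigma$ and has its $r$-children as $r$-successors.

The relation $\approx_0$ holds between any two trees. We put $t\approx_{h+1}t'$ if $t$ and $t'$ satisfy the same names and, for every $r$, each $r$-child of either tree is $\approx_h$-related to an $r$-child of the other.

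Each $\approx_{h+1}$ refines $\approx_h$. We use four standard facts (cf. [2, Ch. 2]).

- **(F1)** A set of trees is the extension of a concept of role depth at most $k$ iff it is a union of $\approx_{k+1}$-classes.
- **(F2)** Every element of an interpretation agrees on the concepts of depth at most $k$ with a tree, namely its unravelling cut at depth $k$. Hence $C\sqsubseteq D$ iff $C^{\mathbb T}\subseteq D^{\mathbb T}$.
- **(F3)** A tree of height $h$, where leaves have height $0$, is alone in its $\approx_{h+1}$-class.
- **(F4)** A consistent A-box without directed cycles is satisfied in $\mathbb T$ by some assignment of its individuals.

For (F4), take a model and process the individuals from the sinks upwards. Give each one the trees already built for its asserted successors, together with sufficiently deep cut unravellings of all its successors in the model.

## 4 Induction and refinement in $\mathcal{ALC}$

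**Definition 4.1 (refinement problem).** We are given a knowledge base $\mathcal K=\langle\mathcal T,\mathcal A\rangle$ with acyclic $\mathcal T$, a defined name $X$, sets $E^+,E^-$ of individuals, and a possibly empty set $\mathcal F$ of forbidden concept assertions. For a concept $D$ over $N_C$ and $N_R$, let $\mathcal K[D]$ be $\mathcal K$ with the definition of $X$ replaced by $X\equiv D$. The concept $D$ is a *solution* if $\mathcal K[D]$

1. is consistent,
2. entails $X(a)$ for all $a\in E^+$ and $\neg X(b)$ for all $b\in E^-$, and
3. entails no assertion in $\mathcal F$.

Condition 2 is the requirement of [8]. Condition 1 excludes vacuous solutions. Condition 3 also allows counterexamples that are merely to be left uncovered. Restricting $D$ to primitive names loses nothing, because the new T-box must be acyclic.

Unfold all definitions other than that of $X$ in $\mathcal A$, and pass to negation normal form. The problem has *one polarity* if $X$ then occurs only unnegated or only negated. The A-box is a *forest* if its role assertions, viewed as an undirected multigraph, contain no cycle.

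*Example 4.1 (feedback).* Let
$$\mathsf{Parent}\equiv\mathsf{Female}\sqcap\exists\mathsf{hasChild}.\top,\qquad \mathsf{Grandparent}\equiv\exists\mathsf{hasChild}.\mathsf{Parent},$$
with assertions $\mathsf{Grandparent}(a)$ and $(\forall\mathsf{hasChild}.\bot)(b)$. We refine $\mathsf{Parent}$, with $a$ positive and $b$ negative. Under the old definition, $a$ lifts to $L=\exists\mathsf{hasChild}.(\mathsf{Female}\sqcap\exists\mathsf{hasChild}.\top)$. But once we adopt $\mathsf{Parent}\equiv L$, we know only $(\exists\mathsf{hasChild}.L)(a)$, which does not entail $L(a)$. So the least common subsumer of the lifts fails, although $\exists\mathsf{hasChild}.\top$ is a solution.

**Theorem 4.1 (main result).** *For refinement problems with one polarity and a forest A-box, solvability is NExpTime-complete. Every solvable instance has a solution of at most exponential role depth. Some instances of size polynomial in $n$ are solvable only with role depth at least $2^n-1$.*

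The upper bounds follow from Proposition 4.1 and Theorem 5.1. The lower bounds are Propositions 6.1 and 6.2.

**Definition 4.2 (Horn system).** Let $Q$ be a nonempty finite set of concept variables. A *positive* concept is built from $\top$, $\bot$, variables, and names or negated names of $N_C$, using $\sqcap,\sqcup,\exists r,\forall r$ and the inverse restriction $\exists r^-$. A *Horn system* consists of

- finitely many *constraints* $\varphi\sqsubseteq Y$ or $\varphi\sqsubseteq\bot$, with $\varphi$ positive and $Y\in Q$, and
- finitely many *side conditions*, which are $\mathcal{ALC}$ A-boxes without directed cycles, in which variables may occur with any polarity.

A *solution* substitutes $\mathcal{ALC}$ concepts over $N_C,N_R$ for the variables so that every constraint is valid and every side condition is consistent.

We also allow constraints $\varphi\sqsubseteq\forall r.Y$, since these are equivalent to $\exists r^-.\varphi\sqsubseteq Y$. A system is *flat* if each constraint either has the form $Y\sqsubseteq\forall r.Y'$, or has one of the two forms above with $\varphi$ inverse-free and of role depth at most one.

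**Proposition 4.1 (reduction).** *A refinement problem with one polarity and a forest A-box can be translated in polynomial time into a Horn system with the same solutions, up to negating the target. Every Horn system can be made flat in polynomial time by adding variables, without changing the possible values of the original variables.*

*Proof:* see Appendix. □

From now on we fix a flat system and put $n=|Q|$. A *label* is a subset of $Q$. Consider a node that satisfies the names $\sigma$ and has a finite family of successors, the $i$-th reached by $r_i$ and carrying the label $S_i$. In a flat system, role restrictions may test names as well as variables. We make them test variables only: name their fillers by new variables, as in the proof of Proposition 4.1. Fillers that are positive combinations of variables may be left as they are.

**Definition 4.3 (legal labels and steps).** A label $S$ is *legal over* $(\sigma,(r_i,S_i)_i)$ if all constraints hold at such a node when it carries $S$.

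A *labelling* is a map $\lambda:\mathbb T\to2^Q$. It has *radius* $k$ if it is constant on $\approx_k$-classes. We write $\lambda\to\mu$ if, for every tree $t=(\sigma,c)$, the label $\mu(t)$ is legal over $(\sigma,(r,\lambda(u))_{(r,u)\in c})$.

Legality depends only on the set of pairs $(r_i,S_i)$. By (F1) and (F2), solutions of the constraints correspond to labellings $\lambda$ of finite radius with $\lambda\to\lambda$. Inclusions and intersections of labellings are meant pointwise.

**Proposition 4.2 (intersection).**

1. *If $S^j$ is legal over $(\sigma,(r_i,S^j_i)_i)$ for $j=1,\dots,q$, then $\bigcap_jS^j$ is legal over $(\sigma,(r_i,\bigcap_jS^j_i)_i)$.*
2. *If $\lambda_0\to\lambda_1\to\dots\to\lambda_p=\lambda_0$ with $p\ge1$, then $\lambda^*=\bigcap_j\lambda_j$ satisfies $\lambda^*\to\lambda^*$.*

*Proof:* A positive left-hand side that is true for the intersected labels is true for each $j$. So the right-hand side holds for each $j$. A right-hand side $Y$, $\bot$ or $\forall r.Y$ that holds for each $j$ also holds for the intersected labels. This proves 1. For 2, apply 1 to the $p$ steps. Both the parent labels and the child labels run through the whole cycle. □

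## 5 Learning concept descriptions

### 5.1 Forgetting chains

A concept of bounded depth must eventually give the same label to two trees that differ only far from the root. The next definition records this process for pairs of labels.

**Definition 5.1 (forgetting chain).** Let $\mathcal L$ be a nonempty set of labels. A *forgetting chain over $\mathcal L$* is a sequence
$$\mathcal L\times\mathcal L=\mathcal P_0\supseteq\mathcal P_1\supseteq\dots\supseteq\mathcal P_\ell=\{(S,S)\mid S\in\mathcal L\},\qquad \ell\ge1,$$
of relations, each closed under componentwise intersection, with the following *step property*. For every $h<\ell$, every $\sigma$, and every finite family $(r_i,S_i,S'_i)_i$ with all $(S_i,S'_i)\in\mathcal P_h$, there is $(S,S')\in\mathcal P_{h+1}$ such that $S$ is legal over $(\sigma,(r_i,S_i)_i)$ and $S'$ is legal over $(\sigma,(r_i,S'_i)_i)$.

**Proposition 5.1 (short chains).** *If $\lambda\to\lambda$ and $\lambda$ has finite radius, there is a forgetting chain with $\ell\le4^n$ over a set containing all values of $\lambda$.*

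*Proof:* see Appendix. □

**Definition 5.2 (witness).** A *witness* is a finite, possibly empty set $W\subseteq\mathbb T$ closed under children, with a map $\omega:W\to2^Q$ such that each $\omega(w)$ is legal over the names of $w$ and the $\omega$-labels of its children. It *fulfils* the side conditions if each of them is satisfied in $W$ by some assignment of its individuals, with the variables interpreted by $\omega$.

Given a chain over $\mathcal L$ and a witness with values in $\mathcal L$, call a labelling *admissible* if it takes values in $\mathcal L$ and agrees with $\omega$ on $W$. The central step is that all admissible labellings can be steered to a single one.

**Proposition 5.2 (forgetting).** *There is an admissible labelling $V$ of radius $n\ell+|W|$ with the following property. For every admissible $\mu$ there are admissible labellings*
$$\mu=\mu_0\to\mu_1\to\dots\to\mu_{n\ell}=V .$$
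*If $\mu$ has radius $d\ge n\ell+|W|$, they can all be chosen of radius $d+n\ell$.*

*Proof:* see Appendix. □

Let $s$ bound the total number of subconcepts and individuals in the side conditions, and put $N=2^{n+s}+s$.

**Proposition 5.3 (small witnesses).** *If $\lambda$ is a solution, some witness with $|W|\le2N^2$ fulfils the side conditions and uses only values of $\lambda$.*

*Proof:* see Appendix. □

### 5.2 The algorithm

**Algorithm 1** Solvability of a flat Horn system

```
guess a set L of labels and relations P_0, ..., P_l with l ≤ 4^n
guess a labelled set W of at most 2N² trees, stored with shared subtrees
guess, for each side condition, a map from its individuals to W
accept iff the relations form a forgetting chain over L, and
           W is a witness with values in L that fulfils
           the side conditions under the guessed maps
```

**Theorem 5.1 (Horn systems).** *Solvability of Horn systems is in NExpTime. Every solvable system has a solution of at most exponential role depth.*

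*Proof:* By Proposition 4.1 we may assume that the system is flat. If it is solvable, Algorithm 1 accepts by Propositions 5.1 and 5.3.

Conversely, suppose it accepts. Proposition 5.2 with $\mu=V$ gives a cycle of admissible labellings of radius $2n\ell+|W|$. Their intersection $\lambda^*$ has the same radius, and $\lambda^*\to\lambda^*$ by Proposition 4.2. It agrees with $\omega$ on $W$. Since $W$ is closed under children, the side conditions hold in $\mathbb T$ under $\lambda^*$. So $\lambda^*$ is a solution, and (F1) gives the depth bound.

The guesses have exponential size. Only the step property needs comment, because it quantifies over families. Let $q$ be the number of role restrictions in the constraints. In each of the two coordinates, keep one member witnessing each true existential restriction and one member refuting each false universal restriction. This subfamily has at most $2q$ members and admits exactly the same legal pairs. So only exponentially many families need to be checked. □

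A rule of K is *admissible* if every substitution that makes its premises valid also makes its conclusion valid. Parameters, if present, are not substituted. Substitutions may introduce new letters.

**Corollary 5.1 (admissibility).** *Admissibility in K, with or without parameters, is in coNExpTime for rules whose premises are Horn constraints and whose conclusion is arbitrary.*

*Proof:* see Appendix. □

### 5.3 Lifting examples to the concept language level

We now allow a general T-box, written as one inclusion $\top\sqsubseteq\Theta$, and arbitrary role assertions. The target $X$ is treated as a name outside $N_C$, and $[D]$ denotes substitution of $D$ for it. We assume that $X$ occurs only unnegated in the negation normal forms of $\Theta$ and of the asserted concepts.

Following the existential abstraction in [8, Sect. 5.1], define
$$\mathsf{lift}_0(a)=\top,\qquad \mathsf{lift}_{k+1}(a)=\mathop{\sqcap}_{C(a)\in\mathcal A}C\ \sqcap \mathop{\sqcap}_{r(a,b)\in\mathcal A}\exists r.\mathsf{lift}_k(b).$$

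Suppose that a finite *reference model* $\mathcal I$ of the knowledge base is part of the input. Call $D$ a *$k$-solution* if $X^{\mathcal I}\subseteq D^{\mathcal I}$ and, in all models of $\top\sqsubseteq\Theta[D]$,
$$\mathsf{lift}_k(a)[D]\sqsubseteq D\quad(a\in E^+),\qquad \mathsf{lift}_k(b)[D]\sqsubseteq\neg D\quad(b\in E^-).$$
By positivity, $\mathcal I$ is then a model of $\mathcal K[D]$. So a $k$-solution keeps the knowledge base consistent and makes it entail the examples.

**Theorem 5.2 (depth of the lifts).** *Under these assumptions, deciding whether a $k$-solution exists for some $k$ is in NExpTime. If one exists, then $k$ and the role depth of $D$ can both be chosen at most exponential.*

*Proof:* see Appendix. □

### 5.4 Running an example

Let $\mathsf{Leaf}=\forall r.\bot$, and consider the constraints
$$\mathsf{Leaf}\sqcap B\sqsubseteq X,\quad \exists r.\top\sqcap\forall r.X\sqsubseteq X,\quad X\sqsubseteq\forall r.X,\quad \mathsf{Leaf}\sqcap\neg B\sqcap X\sqsubseteq\bot .$$
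The set of trees all of whose leaves satisfy $B$ obeys them, but no concept does.

Algorithm 1 detects this as follows. The two kinds of leaves force $\mathcal L=\{\emptyset,\{X\}\}$. Over a single child with the pair $(\emptyset,\{X\})$, the only legal pair is again $(\emptyset,\{X\})$. This pair therefore lies in every $\mathcal P_h$, and no chain reaches the diagonal.

## 6 Evaluation: lower bounds

In this section the T-box contains only the old definition of $X$, which plays no part.

**Proposition 6.1 (hardness).** *Solvability with one polarity is NExpTime-hard, even without role assertions.*

*Proof:* We reduce from tiling the $2^n\times2^n$ torus with a prescribed initial segment, which is NExpTime-complete [4, Sect. 6.1]. Use address bits $A_0,\dots,A_{2n-1}$, one name per tile, a name $\mathsf{Out}$, and roles $r,r'$. Let $\mathsf{Cell}$ be a Boolean concept saying that exactly one tile is present, that it respects the initial segment, and that $\mathsf{Out}$ is false. Writing $\forall r^i$ for $i$ nested restrictions, put
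$$\mathsf{All}=\forall r^{2n}.(\mathsf{Cell}\sqcap X)\ \sqcap\mathop{\sqcap}_{i<2n}\forall r^i.\big(\exists r.\forall r^{2n-i-1}.A_i\sqcap\exists r.\forall r^{2n-i-1}.\neg A_i\big).$$
Then $\mathsf{All}[D]$ is satisfiable iff every address occurs in some instance of $\mathsf{Cell}\sqcap D$.

Take a polynomial-size Boolean formula $\gamma$ in negation normal form, over two copies of the names, saying that two cells are adjacent and their tiles do not match. Obtain $\gamma'$ by prefixing literals of the first copy with $\forall r$ and those of the second with $\forall r'$. Put $\mathsf{Bad}=\exists r.X\sqcap\exists r'.X\sqcap\gamma'$. Then $\mathsf{Bad}[D]$ is satisfiable iff two instances of $D$ satisfy $\gamma$.

The A-box is $\{\mathsf{All}(c),\ (\mathsf{Bad}\sqcup X)(a),\ (\mathsf{Bad}\sqcup\mathsf{Out})(b)\}$, with $a$ positive and $b$ negative. Given a tiling, the disjunction of the descriptions of its cells, each conjoined with $\mathsf{Cell}$, is a solution. Conversely, let $D$ be a solution. Then $\mathsf{Bad}[D]$ is subsumed by both $D$ and $\neg D$, so it is unsatisfiable. Consistency provides an instance of $\mathsf{Cell}\sqcap D$ at every address. Choosing one for each address gives a tiling. □

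**Proposition 6.2 (depth).** *For each $n\geq1$ there is a solvable instance of size polynomial in $n$, with one polarity, one role assertion and asserted concepts of role depth at most one, all of whose solutions have role depth at least $2^n-1$.*

*Proof:* Let $n$ names encode a counter, and let $[i]$ say that its value is $i$. Let $\mathsf{Dec}$ be the usual depth-one concept saying that the value is nonzero and that every $r$-successor has the preceding value. Take the assertions
$$\big(([0]\sqcap B)\sqcup(\mathsf{Dec}\sqcap\forall r.X)\big)(a),\qquad (X\sqcap\neg[0])(c),\qquad r(c,a'),\qquad ([0]\sqcap\neg B)(b),$$
with $E^+=\{a,a'\}$ and $E^-=\{b\}$. Put $D_0=[0]\sqcap B$ and $D_{i+1}=[i+1]\sqcap\forall r.D_i$. The disjunction of all $D_i$ is a solution.

Let $D$ be any solution, and consider the two paths with counter values $2^n-1,\dots,0$ that differ only in whether $B$ holds at the last node. The example $a$ forces $D$ upwards along the path ending in $B$. The example $a'$ makes $D$ pass to successors from nodes of nonzero value, so $b$ excludes $D$ from the root of the other path. Distinguishing the two roots takes role depth $2^n-1$. □

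The last result uses the following theorem of Pawlowski [15, Thm. 3.13]: it is undecidable whether a modal formula $\varphi(p)$ in one variable has a substitution instance valid in K. Nothing else in this paper depends on it.

**Proposition 6.3 (two polarities).** *Without the restriction on polarity, solvability is undecidable, even with one role and no role assertions.*

*Proof:* If $\varphi(\top)$ or $\varphi(\bot)$ is valid, which is decidable, output a fixed solvable instance. Otherwise take $N_C=\emptyset$ and the assertions $(\neg\varphi(X)\sqcup X)(a)$ and $(\neg\varphi(X)\sqcup\neg X)(b)$, with $a$ positive and $b$ negative.

For a solution $D$, the concept $\neg\varphi(D)$ is subsumed by $D$ and by $\neg D$. So $\varphi(D)$ is valid. Conversely, suppose that $\varphi(D)$ is valid. We may replace all letters in $D$ by $\top$. Since $D$ is equivalent to neither $\top$ nor $\bot$, the A-box is consistent, and it entails the examples. □

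## 7 Conclusion

For acyclic T-boxes and forest A-boxes, polarity separates a decidable refinement problem from an undecidable one. With one polarity, the search among definitions of unbounded depth reduces to the search for a chain of exponentially many relations on labels.

Two cases remain open. For A-boxes with cycles, Theorem 5.2 decides solvability through lifts, but a definition may also exploit the fact that two paths reach the same individual. For general T-boxes, we decide solvability relative to a given reference model, and we do not know how to bound the model when none is given.

## Appendix: Proofs

**Proof of Proposition 4.1.** If $X$ occurs only negated, replace it by its negation and exchange $E^+$ and $E^-$. So assume that it occurs only unnegated.

Root the component of an example $a$ at $a$. Roll it up into a positive concept $L_a$, using $\exists r$ for edges pointing away from the root and $\exists r^-$ for edges pointing towards it. Because the component is a tree, the instances of $L_a[D]$ are exactly the values that $a$ can take in models of the component. Models of different components can be combined by disjoint union. So, if $\mathcal K[D]$ is consistent, it entails $X(a)$ iff $L_a[D]\sqsubseteq D$, and it entails $\neg X(b)$ iff $L_b[D]\sqcap D\sqsubseteq\bot$.

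Take the constraints $L_a\sqsubseteq X$ for $a\in E^+$ and $L_b\sqcap X\sqsubseteq\bot$ for $b\in E^-$. As side conditions take the unfolded A-boxes $\mathcal A$ and $\mathcal A\cup\{(\neg C)(a)\}$ for $C(a)\in\mathcal F$. This proves the first claim.

To flatten a system, introduce a variable $Y_C$ for each subconcept $C$ of a left-hand side, with $Y_C=C$ if $C$ is a variable. For $C=\exists r^-.C'$, add $Y_{C'}\sqsubseteq\forall r.Y_C$. For any other non-variable $C$, add $\widehat C\sqsubseteq Y_C$. Here $\widehat C$ is $C$ itself if $C$ is a literal, $\top$ or $\bot$, and otherwise is $C$ with its immediate subconcepts replaced by their variables. Finally replace each original left-hand side $\varphi$ by $Y_\varphi$.

Under a solution of the new system, induction gives $C\sqsubseteq Y_C$ in every interpretation. So the original constraints hold.

Conversely, given a solution of the original system, interpret $Y_C$ as the extension of $C$ in $\mathbb T$. All new constraints then hold in $\mathbb T$. By (F1) and (F2), it remains to see that each extension is a union of $\approx_k$-classes for some $k$. The only nonstandard case is $\exists r^-.C'$. Suppose that the extension of $C'$ is such a union, that $t$ is an $r$-child of a tree $v$ in it, and that $t'\approx_kt$. Replacing this child by $t'$ gives a tree $v'\approx_kv$. So $v'$ satisfies $C'$, and $t'$ satisfies $\exists r^-.C'$. □

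**Proof of Proposition 5.1.** Let $\lambda$ have radius $k\ge1$, and let $\mathcal L$ be the closure of its set of values under intersection. Let $\mathcal P_h$ be the closure under componentwise intersection of
$$\{(\lambda(t),\lambda(t'))\mid t\approx_ht'\}.$$
These relations decrease with $h$. Moreover $\mathcal P_0=\mathcal L\times\mathcal L$, and $\mathcal P_k$ is the diagonal.

For the step property, write
$$(S_i,S'_i)=\bigcap_{j=1}^q(\lambda(t_{ij}),\lambda(t'_{ij})),\qquad t_{ij}\approx_ht'_{ij}.$$
By repeating terms we may use the same $q\ge1$ for all $i$. Let $t_j$ have the names $\sigma$ and the children $(r_i,t_{ij})$, and define $t'_j$ likewise. Then $t_j\approx_{h+1}t'_j$. So $\bigcap_j(\lambda(t_j),\lambda(t'_j))$ lies in $\mathcal P_{h+1}$, and it is legal in both coordinates by Proposition 4.2.

If two consecutive relations are equal and the chain has more than one step, delete one of them. This preserves the step property. As there are at most $4^n$ pairs of labels, we end with $\ell\le4^n$. □

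**Proof of Proposition 5.2.** Put $e=|W|$. By (F3), every tree of $W$ is alone in its $\approx_e$-class. The set $\mathcal L$ is closed under intersection, and every $\mathcal P_h$ contains the diagonal.

*Step 1: least labels.* By the step property, some member of $\mathcal L$ is legal over any given $(\sigma,(r_i,S_i)_i)$ with all $S_i\in\mathcal L$. By Proposition 4.2 there is a least one, which we call $f(\sigma,(r_i,S_i)_i)$. It has the following property.

> (M) If $S\in\mathcal L$ is legal over $(\sigma,(r_i,S'_i)_i)$ and $S_i\subseteq S'_i$ for all $i$, then $f(\sigma,(r_i,S_i)_i)\subseteq S$.

Indeed, the intersection of $S$ with $f(\sigma,(r_i,S_i)_i)$ lies in $\mathcal L$ and is legal over the labels $S_i\cap S'_i=S_i$.

For admissible $\mu$, let $F\mu$ equal $\omega$ on $W$. At any other tree, let it be $f$ applied to the names of the tree and the $\mu$-labels of its children. Then $F\mu$ is admissible and $\mu\to F\mu$. If $\mu$ has radius $d\ge e$, then $F\mu$ has radius $d+1$.

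*Step 2: common upper bounds.* We claim the following for every $j\ge1$. Let $h=(j-1)\ell$, let $\mu_1,\dots,\mu_j$ be admissible, and let $t_1,\dots,t_j$ be pairwise $\approx_{h+e}$-equivalent. Then the labels $F^h\mu_i(t_i)$ have a common upper bound in $\mathcal L$.

This is trivial for $j=1$. Assume it for $j$, keep $h=(j-1)\ell$, and fix admissible $\mu_1,\dots,\mu_{j+1}$. We show by induction on $g=0,\dots,\ell$ that, for pairwise $\approx_{h+g+e}$-equivalent trees $t_1,\dots,t_{j+1}$, there is $(S,S')\in\mathcal P_g$ with
$$F^{h+g}\mu_i(t_i)\subseteq S\quad(i\le j),\qquad F^{h+g}\mu_{j+1}(t_{j+1})\subseteq S'.\tag{1}$$
For $g=0$, use the claim for $j$ and $\mathcal P_0=\mathcal L\times\mathcal L$.

Now pass from $g$ to $g+1$. If some $t_i$ lies in $W$, all the trees are equal and we take $(\omega(t_i),\omega(t_i))$. Otherwise consider all tuples $(r,u_1,\dots,u_{j+1})$ in which $u_i$ is an $r$-child of $t_i$ and the $u_i$ are pairwise $\approx_{h+g+e}$-equivalent. Every child of every $t_i$ occurs in such a tuple. Choose for each tuple a pair of $\mathcal P_g$ as in (1), and apply the step property to this family. By (M), the resulting pair of $\mathcal P_{g+1}$ satisfies (1) for $g+1$.

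At $g=\ell$ we have $S=S'$, which proves the claim for $j+1$.

*Step 3: a dominating labelling.* Put $m=(n-1)\ell$. For a tree $t$, form the union of all labels $F^m\mu(t')$ with $\mu$ admissible and $t'\approx_{m+e}t$. This union has at most $n$ elements, so it is covered by $n$ of these labels. By Step 2 it has an upper bound in $\mathcal L$. Let $U(t)$ be the least one.

The labelling $U$ has radius $m+e$. It is admissible, because for $t\in W$ every label in the union is $\omega(t)$. By construction, $F^m\mu\subseteq U$ for all admissible $\mu$. Put $V=F^\ell U$, which has radius $n\ell+e$.

*Step 4: reaching $V$.* Given $\mu$, begin with $\mu\to F\mu\to\dots\to F^m\mu$, and put $\nu_0=F^m\mu$. We construct admissible labellings $\nu_0\to\dots\to\nu_\ell$ such that, for every $t$,
$$\nu_g(t)\subseteq F^gU(t),\qquad (\nu_g(t),F^gU(t))\in\mathcal P_g.\tag{2}$$
This holds for $g=0$. On $W$, put $\nu_{g+1}=\omega$.

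For $t\notin W$, apply the step property to the pairs (2) at the children of $t$. This gives $(S,S')\in\mathcal P_{g+1}$, which we choose as a function of the names of $t$ and the set of these pairs with their roles. Let $B=F^{g+1}U(t)$. Since $B$ is the least legal label in the second coordinate, $B\subseteq S'$. Intersecting $(S,S')$ with $(B,B)$ gives $(S\cap B,B)\in\mathcal P_{g+1}$.

By Proposition 4.2, $S\cap B$ is legal over the child labels $\nu_g(u)\cap F^gU(u)=\nu_g(u)$. So $\nu_{g+1}(t)=S\cap B$ gives the next step and preserves (2).

Since $\mathcal P_\ell$ is the diagonal, $\nu_\ell=V$. The whole sequence has $m+\ell=n\ell$ steps. If $\mu$ has radius $d\ge n\ell+e$, induction shows that $F^j\mu$ has radius $d+j$ and $\nu_g$ has radius $d+m+g$. □

**Proof of Proposition 5.3.** Rename the individuals of different side conditions apart. By (F4), fix an assignment of all these individuals to trees that satisfies the side conditions under $\lambda$. The *type* of a tree consists of its $\lambda$-label, the subconcepts of the side conditions that it satisfies, and the individuals assigned to it. There are at most $N$ types.

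Enumerate $\mathbb T$ by nondecreasing height. Call a tree *kept* if it is among the first $2N$ trees of its type. The *profile* of a tree consists of its names and the set of pairs $(r,\text{type of }u)$ for its $r$-children $u$.

We define an injective map $\pi$ on kept trees, in the order of enumeration, and give $\pi(t)$ the type of $t$. A *candidate* for $t$ is a tree whose children are images of earlier kept trees and whose profile, computed with the types so given, is that of $t$. We let $\pi(t)$ be a candidate not used before. Every type of a child of $t$ has an earlier kept tree, so candidates exist. To find an unused one, distinguish two cases.

- Some type of a child of $t$ already has $2N$ kept trees. Any nonempty set of their images can represent it. This gives at least $2^{2N}-1\ge2N^2$ candidates, while fewer than $2N^2$ trees have been used.
- Otherwise, all earlier trees having one of these types are kept. Consider $t$ and all earlier trees with its profile. Replacing their children by the $\pi$-images yields pairwise distinct candidates. Every used candidate is the image of an earlier tree with this profile. So at least one candidate is unused.

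Let $W$ be the image of $\pi$, and let $\omega(\pi(t))=\lambda(t)$. Then $W$ is closed under children and $|W|\le2N^2$. Equality of profiles shows that $\omega$ is legal. By induction on subconcepts, it also shows that $\pi(t)$ satisfies in $W$ exactly the subconcepts recorded in its type.

A type that contains an individual belongs to exactly one tree, and hence to exactly one member of $W$. Assign the individual to that member. Concept assertions are then satisfied, and equality of profiles preserves the role assertions. □

**Proof of Corollary 5.1.** Read parameters as concept names. A rule with conclusion $\psi$ is inadmissible iff its premises, with the side condition $\{(\neg\psi)(a)\}$, have a solution that may use additional concept names. We show that $\lceil\log_2N\rceil$ additional names suffice. Theorem 5.1 then applies.

Take a solution over any larger finite vocabulary. Proposition 5.1 gives a forgetting chain. It remains one when the additional names are changed, since legality ignores them.

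Define types as in the preceding proof. By induction on the least height of a tree of type $\theta$, build one tree $w_\theta$ as follows. Copy the original names of such a lowest tree, replace each child of type $\theta'$ by $w_{\theta'}$, and use the additional names to write a binary code of $\theta$. The trees $w_\theta$ are distinct. As in the preceding proof, they form a witness fulfilling the side condition. So Algorithm 1 accepts over this vocabulary. □

**Proof of Theorem 5.2.** We first extend Theorem 5.1 and then apply the extension.

*Saturated solutions.* Consider a flat system without side conditions and a set $Z\subseteq Q$. Suppose that for each $z\in Z$ the system contains a designated constraint $\varphi_z\sqsubseteq z$, and that members of $Z$ occur in $\varphi_z$ only inside role restrictions.

Given a solution, put $z^0=\top$. Obtain $z^{j+1}$ from $\varphi_z$ by replacing each $y\in Z$ by $y^j$ and every other variable by its value. These concepts decrease with $j$. The solution is *saturated at $j$* if $z^j\sqsubseteq z$ for all $z\in Z$.

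*Claim.* Existence of a solution saturated at some $j$ is in NExpTime. If there is one, its role depth and $j$ can be chosen at most exponential.

Let $\Phi(\sigma,S,(r_i,S_i,B_i)_i)$ be the set of those $z$ for which $\varphi_z$ is true at a node with names $\sigma$ and label $S$, whose $i$-th successor carries $(S_i\setminus Z)\cup B_i$. This set is monotone in $S$, the $S_i$ and the $B_i$. For a labelling $\lambda$, put $\beta_j(t)=\{z\mid t\text{ satisfies }z^j\}$. Then $\beta_0(t)=Z$, and $\beta_{j+1}(t)$ is obtained by applying $\Phi$ to the names of $t$, to $\lambda(t)$, and to the values of $\lambda$ and $\beta_j$ at its children.

The certificate consists of a forgetting chain over $\mathcal L$ and a second chain
$$\mathcal L\times2^Z=\mathcal N_0\supseteq\dots\supseteq\mathcal N_J,\qquad J\le4^n,$$
with two properties.

- (a) $B\subseteq S$ for all $(S,B)\in\mathcal N_J$.
- (b) For $j<J$, every $\sigma$, and every finite family $(r_i,S_i,B_i)_i$ with all $(S_i,B_i)\in\mathcal N_j$, some $S$ is legal over $(\sigma,(r_i,S_i)_i)$ and satisfies $\big(S,\Phi(\sigma,S,(r_i,S_i,B_i)_i)\big)\in\mathcal N_{j+1}$.

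As in Theorem 5.1, it suffices to check families of polynomial size. So the certificate can be verified in exponential time.

Suppose that $\lambda$ is a saturated solution. Take $\mathcal L$ and the forgetting chain from the proof of Proposition 5.1. Let $\mathcal N_j$ be the closure of $\{(\lambda(t),\beta_j(t))\mid t\in\mathbb T\}$ under componentwise intersection and under shrinking the second component. These relations decrease, and saturation gives (a) for some index.

For (b), write $S_i=\bigcap_c\lambda(t_{ic})$ with $B_i\subseteq\bigcap_c\beta_j(t_{ic})$, using a common nonempty finite range for $c$. Let $t_c$ have the names $\sigma$ and the children $(r_i,t_{ic})$, and put $S=\bigcap_c\lambda(t_c)$. This label is legal by Proposition 4.2. By monotonicity, the value of $\Phi$ is contained in every $\beta_{j+1}(t_c)$. This proves (b). Deleting repeated relations gives $J\le4^n$.

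Conversely, take a certificate, and let $V$ be given by Proposition 5.2 for $W=\emptyset$. Put $\lambda_0=V$ and $B_0(t)=Z$. Apply (b) at each tree, making the choice depend only on its names and the data at its children. This gives steps $\lambda_0\to\dots\to\lambda_J$ and maps $B_j$ with $(\lambda_j(t),B_j(t))\in\mathcal N_j$, where $B_{j+1}(t)$ is the corresponding value of $\Phi$. Proposition 5.2 leads from $\lambda_J$ back to $V$.

We have a cycle of length $p=J+n\ell$, whose labellings have radius $2n\ell+J$. Extend its indices periodically. Its intersection $\lambda^*$ is a solution by Proposition 4.2. Let $\beta_j$ now refer to $\lambda^*$.

Monotonicity gives $\beta_j\subseteq B_j$ for $j\le J$, so $\beta_J\subseteq\lambda_J$ by (a). If $\beta_j\subseteq\lambda_j$, then $\beta_{j+1}\subseteq\lambda_{j+1}$. This is because $\lambda^*$ is contained in both $\lambda_j$ and $\lambda_{j+1}$, and the step $\lambda_j\to\lambda_{j+1}$ respects each constraint $\varphi_z\sqsubseteq z$. Since the $\beta_j$ decrease,
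$$\beta_{J+p}\subseteq\lambda_J\cap\dots\cap\lambda_{J+p}=\lambda^*.$$
This proves the Claim.

*Application.* For $\Theta$ and each asserted concept $C$, take the flattened constraint $C\sqsubseteq Y_C$. Let $Z$ consist of a variable $g$, a variable $z_a$ for each individual, and a variable $z_d$ for each element of $\mathcal I$. Let $\chi_d$ be the conjunction of the names and negated names of $N_C$ true at $d$. The designated constraints have the left-hand sides
$$\varphi_g=Y_\Theta\sqcap\mathop{\sqcap}_r\forall r.g,\qquad \varphi_{z_a}=\mathop{\sqcap}_{C(a)\in\mathcal A}Y_C\sqcap\mathop{\sqcap}_{r(a,b)\in\mathcal A}\exists r.z_b,$$
$$\varphi_{z_d}=\chi_d\sqcap\mathop{\sqcap}_r\Big(\mathop{\sqcap}_{(d,d')\in r^{\mathcal I}}\exists r.z_{d'}\ \sqcap\ \forall r.\bigsqcup_{(d,d')\in r^{\mathcal I}}z_{d'}\Big).$$
Add the constraints
$$g\sqcap z_a\sqsubseteq X\ \ (a\in E^+),\qquad g\sqcap z_b\sqcap X\sqsubseteq\bot\ \ (b\in E^-),\qquad z_d\sqsubseteq X\ \ (d\in X^{\mathcal I}).\tag{3}$$

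Suppose that a solution is saturated at $j$ and gives $X$ the value $D$. Then $\mathsf{lift}_j(a)[D]\sqsubseteq z_a^j\sqsubseteq z_a$. The concept $g^j$, and hence $g$, holds everywhere in each model of $\top\sqsubseteq\Theta[D]$. Each element $d$ of $\mathcal I$ satisfies $z_d^j$, and hence $z_d$. By (3), $D$ is a $j$-solution.

Conversely, let $D$ be a $k$-solution. Give $X$ the value $D$ and each $Y_C$ the value $C[D]$. Then $z_a^j\equiv\mathsf{lift}_j(a)[D]$, and $g^j$ says that $\Theta[D]$ holds at all distances below $j$. Every instance of $z_d^j$ agrees with $d$ on all concepts of role depth below $j$.

By compactness and invariance under generated submodels, a subsumption that holds in all models of $\top\sqsubseteq\Theta[D]$ becomes valid when $g^j$ is conjoined to its left-hand side, for all large $j$. So for large $j$, giving each $z\in Z$ the value $z^j$ satisfies (3). It also satisfies the designated constraints, because $z^{j+1}\sqsubseteq z^j$, and it is saturated at $j$. The theorem now follows from the Claim. □
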